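\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bA}{\bar A}
\newcommand{\eps}{\varepsilon}
\newcommand{\bl}{\operatorname{bl}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Np}{N_{\mathrm{priv}}}

\title{Forget What You Chose to Remember:\\
Unlearning with Small Storage Is Equivalent to Private Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

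\begin{document}
\maketitle

\begin{abstract}
We determine, up to polynomial factors, how much a deterministic learner must store in order to unlearn. Storage is counted as in sample compression: some training examples and some extra bits. For every learning problem with a bounded loss, the storage needed to unlearn a constant fraction of a large dataset, while keeping the test loss small, lies between $\widetilde\Omega(N^{1/4})$ and $\widetilde O(N^{6})$. Here $N$ is the sample complexity of differentially private learning at nearly the same accuracy. Neither bound depends on the size of the dataset, the instance space or the model class.

We also find a sharp threshold: a learner that can unlearn as many examples as it stores can be converted into a private learner. Consequently, a VC class needs $O(1)$ stored examples to support $m$ deletions if its Littlestone dimension is finite, and $\Theta(m)$ otherwise.
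\end{abstract}

\section{Introduction}

A person whose data was used to train a model may later ask for that data to be removed. Retraining honors the request, but only if the whole training set has been kept. Machine unlearning asks whether a much smaller record suffices to produce a model that is distributed almost as if the data had never been supplied.

Differential privacy (DP) gives one answer, since a sufficiently private model hardly depends on any small group of examples. \citet{SAKS} showed that one can do better. For convex losses in dimension $d$ with Lipschitz Hessians, their deterministic learner stores a summary whose size is independent of the number $n$ of examples, and it supports about $n/d^{1/4}$ deletions with small test loss. Privacy alone supports about $n/d^{1/2}$. They asked for a characterization of the problems on which unlearning and privacy differ. They also asked for dimension-dependent limits on the number of deletions, and for algorithms that handle discrete classes and non-convex losses.

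The gap between the two notions could conceivably be unbounded. Thresholds on the real line can be learned by keeping two examples, and they cannot be learned privately at all \citep{ALMM}. Moreover, an unlearning algorithm owes no privacy to the people who stay: it may keep their raw data and even publish it. We therefore ask:

\begin{center}
\textit{Which learning problems can be unlearned from a small summary of the data?}
\end{center}

\paragraph{Our contributions.} We answer this question for learners that are deterministic, or whose coins are public, and that store $k$ examples and $b$ further bits. Let $s=k+b$, and let $\Np$ be the sample complexity of private learning. In this list we suppress the accuracy and privacy parameters.
\begin{itemize}
\item \emph{Unlearning implies privacy.} Every scheme that supports $m$ deletions satisfies
\[
m\le \widetilde O\big(s^2+s^4\,n/\Np\big).
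\]
If it supports even $m\ge k$ deletions, then $\Np$ is finite (Theorem~\ref{thm:lower}).
\item \emph{Privacy implies unlearning of a constant fraction of the data.} For every bounded loss, $\widetilde O(\Np^6)$ stored examples support $\Omega(n)$ deletions (Theorem~\ref{thm:upper}). No convexity, smoothness or bound on the domain is needed.
\item \emph{Classification.} A binary class can be unlearned with storage independent of $m$ and $n$ if and only if its Littlestone dimension is finite. Every other VC class requires $\Theta(m)$ stored examples (Corollary~\ref{cor:binary}).
\item \emph{Convex losses.} For a linear loss in dimension $d$, a scheme with $s=o(\sqrt{d/\log n})$ supports fewer deletions than it stores examples (Theorem~\ref{thm:convex}).
\end{itemize}
These results are information-theoretic. Our reductions are not computationally efficient.

\subsection{Related work}

Machine unlearning goes back to \citet{CY}. Approximate versions were introduced by \citet{GGVZ} and \citet{GGHM}, and we use the formulation of \citet{SAKS}. \citet{HC} found the deletion capacity of DP-based unlearning for convex losses. \citet{RKL} study the smallest attainable excess risk for smooth strongly convex losses. \citet{GJNRSW} use privacy as a tool for handling adaptive requests. Our Theorem~\ref{thm:lower} goes in the opposite direction: it extracts a private learner from a scheme that has no privacy guarantee.

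The closest work is on the space complexity of unlearning. \citet{GKKMSZ} study schemes that reproduce a retrained predictor exactly. \citet{CGRSS} prove lower bounds for realizability testing in terms of the eluder dimension, and show that finite Littlestone dimension does not suffice for that task. \citet{RSS} bound the information that a given learning algorithm must memorize, including a bound linear in $m$ for the canonical threshold learner. These lower bounds fix the learning rule or require an exact answer on the remaining sample. Ours require only small test loss, and the resulting characterization is different. \citet{LSS} design unlearning algorithms that retain few examples, under a different definition of unlearning.

Private learnability of binary classes is characterized by the Littlestone dimension \citep{ALMM,BLM,GGKM}. Privacy is also polynomially equivalent to replicability and to stability in total variation \citep{BGHILPSS,KKMV}. Lemma~\ref{lem:tv} below is a version of one direction of that known equivalence, with a short proof included for completeness.

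We borrow several other ideas. Our storage model is that of sample compression \citep{LW}. Our private selection step adapts the exponential mechanism \citep{MT} and sparse selection \citep{BNS,GKM} to candidates that are distributions. The notion of a spread family comes from work on sunflowers \citep{ALWZ}. The duality step in Lemma~\ref{lem:core} is the one behind the dense model theorem \citep{RTTV}. Theorem~\ref{thm:convex} uses the hypercontractive argument of \citet{BM} for agreement between correlated sources.

\section{Preliminaries}

A learning problem consists of an instance space $\cZ$, a model space $\cW$, a benchmark class $\cH\subseteq\cW$ and a loss $f\colon\cW\times\cZ\to[0,1]$. For a distribution $\cD$ on $\cZ$, let
\[
F_\cD(w)=\E_{z\sim\cD}f(w,z),\qquad F^*_\cD=\inf_{w\in\cH}F_\cD(w).
\]
For a distribution $q$ on $\cW$, let $F_\cD(q)=\E_{w\sim q}F_\cD(w)$. A dataset $S$ is a finite list. We write $P_S$ for its empirical distribution and $F_S$ for $F_{P_S}$. Note that $\E F^*_S\le F^*_\cD$ when $S$ is drawn i.i.d.\ from $\cD$.

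We write $q\approx_{\eps,\delta}q'$ if $q(E)\le e^\eps q'(E)+\delta$ and $q'(E)\le e^\eps q(E)+\delta$ for all events $E$. Randomized algorithms are identified with their output distributions. We make the customary measurability assumptions, which are automatic for countable $\cZ$.

\subsection{Learning}

\begin{definition}[Private learning]
An algorithm $\cM$ on $\cZ^N$ is an $(\eps_0,\delta_0)$-private learner with excess risk $\alpha$ if $\cM(Z)\approx_{\eps_0,\delta_0}\cM(Z')$ whenever $Z$ and $Z'$ differ in one entry, and $\E_{Z\sim\cD^N}F_\cD(\cM(Z))\le F^*_\cD+\alpha$ for every $\cD$.
\end{definition}

\subsection{Unlearning}

Fix $1\le m<n$. A request $U$ consists of some positions of a dataset $S$ together with the examples at those positions. The remaining list is $S\setminus U$.

\begin{definition}[Unlearning scheme]\label{def:scheme}
A $(k,b)$-scheme is a pair $(T,\bA)$. The learner $T$ deterministically maps each dataset of size between $n-m$ and $n$ to a state, which consists of a list of at most $k$ entries of the dataset and a string of $b$ bits. The randomized unlearner $\bA$ maps a request and a state to a model.

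The scheme is $(\eps,\delta)$-unlearning for $m$ deletions if, for all $S\in\cZ^n$ and $|U|\le m$,
\[
\bA(U,T(S))\approx_{\eps,\delta}\bA(\emptyset,T(S\setminus U)).
\]
It has excess risk $\alpha$ if, for every $\cD$,
\[
\E_{S\sim\cD^n}\max_{|U|\le m}F_\cD\big(\bA(U,T(S))\big)\le F^*_\cD+\alpha .
\]
\end{definition}

These are the requirements of \citet{SAKS}, with the trained model counted as part of the state. We average over the unlearner's coins before taking the maximum, so a request may depend on $S$ and $T(S)$ but not on coins that have yet to be tossed. The largest $m$ attainable with $\alpha=0.01$ is the \emph{deletion capacity}. We extend $\bA$ arbitrarily to inputs that never occur.

Our lower bounds also hold for \emph{public-coin} schemes. Such a scheme depends on a random seed, which is not charged to the storage. It must be $(\eps,\delta)$-unlearning for every seed, and its risk is averaged over the seed.

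Both restrictions in the model are needed. First, one real number can encode an entire dataset, so numerical statistics have to be rounded and counted as bits. Stored examples, in contrast, cost one unit each however long they are. Second, a learner with secret coins can store a few small random subsamples and train on the first one that the request does not touch. This works for every VC class, but only if the request is chosen without knowledge of what was stored.

\subsection{Unlearning via a reserve of examples}\label{sec:reserve}

Let $\cH$ be a binary class of VC dimension $v$, and let $n\ge n_1+m$. A simple scheme stores the first $n_1+m$ examples and minimizes the empirical risk on the first $n_1$ that survive. It unlearns exactly. The survivors differ from the first $n_1$ examples in at most $m$ entries, so by uniform convergence the excess risk is $2m/n_1+O(\sqrt{v/n_1})$. Thus $k=O(m+v)$ always suffices. The question is when storage can be much smaller than $m$.

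\section{Our results}\label{sec:results}

\subsection{Unlearning implies private learning}

\begin{theorem}\label{thm:lower}
Let $0<\gamma\le1/2$ and $\eps_0,\delta_0\in(0,\gamma]$. Suppose that a deterministic or public-coin $(k,b)$-scheme is $(1,\gamma/40)$-unlearning for $m$ deletions and has excess risk $\alpha$. Put $s=\max\{k+b,1\}$ and
$\ell=\big\lceil c_0\log_2\frac{2sn}{m\gamma\eps_0\delta_0}\big\rceil$,
where $c_0$ is an absolute constant. In each of the following cases there is an $(\eps_0,\delta_0)$-private learner with excess risk $\alpha+9\gamma$ and the stated sample size $N$.
\begin{enumerate}
\item[(a)] If $m\ge12s^2\ell^3$, then $\displaystyle N=O\Big(\frac{s^4\ell^6}{\gamma^3\eps_0}\cdot\frac nm\Big)$.
\item[(b)] If $m\ge k$, then $N\le c_1\log(1/\delta_0)$, where $c_1$ depends only on $n,k,b,\gamma,\eps_0$.
\end{enumerate}
\end{theorem}

For $k=0$ there are only $2^b$ states, and one can select among them privately. The content of the theorem is that raw examples, which may carry unlimited information, are worth only polynomially more than bits once they can be deleted.

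The proof starts by asking the scheme to forget what it chose to remember. If $U$ contains all the stored examples, then $\bA(U,T(S))$ is a function of the deleted data and $b$ bits. Yet it must be close to $\bA(\emptyset,T(S\setminus U))$, which is a function of the remaining data. So two disjoint sets of people produce nearly the same output distribution.

Privacy needs more than this. It needs an output that is produced by so many different sets that no small group of people meets all of them. A pigeonhole argument finds such an output in a sample of exponential size, which gives (b). The main step in (a) is to find one in a sample of polynomial size (Lemma~\ref{lem:spread}). We do so by favoring datasets from which deletions can reach few distinct outputs. For such a dataset, deleting the stored examples leaves at least half of these outputs reachable. The proof is in Appendix~\ref{app:lower}.

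\subsection{Private learning implies unlearning}

\begin{theorem}\label{thm:upper}
Let $0<\gamma\le1/60$ and $\eps,\delta\in(0,1]$. Suppose there is a $(1,\gamma^4/(4N^2))$-private learner with $N$ samples and excess risk $\alpha$. Then there is
\[
k=\frac{N^6}{\gamma^6\eps^2}\cdot\operatorname{polylog}\frac{N}{\gamma\eps\delta}
\]
with the following property. For all $n\ge3$ with $n/\ln n\ge N/\gamma^2$ and all $m\le n/2$, some deterministic $(k,0)$-scheme is $(\eps,\delta)$-unlearning for $m$ deletions and has excess risk $\alpha+2m/n+31\gamma$.
\end{theorem}

The usual route from privacy to unlearning ignores the request and handles roughly $n/N$ deletions. Theorem~\ref{thm:upper} uses the request to handle a constant fraction of the data. Section~\ref{sec:alg} describes the scheme.

Now fix the accuracy and privacy parameters and a small ratio $m/n$, and let $n$ be large. Up to the additive changes in accuracy stated in the two theorems, the least possible storage $s$ satisfies
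\[
\widetilde\Omega\big(\Np^{1/4}\big)\le s\le\widetilde O\big(\Np^{6}\big).
\]

\subsection{Unlearning for binary classification}

\begin{corollary}\label{cor:binary}
Let $\cH$ be a binary class with the zero-one loss, and allow improper outputs. Let $\alpha=0.01$, $0<\eps\le1$ and $0<\delta\le10^{-5}$.
\begin{enumerate}
\item[(a)] If $\cH$ has finite Littlestone dimension $d$, then $\operatorname{poly}(d,1/\eps,\log(1/\delta))$ stored examples support $n/1000$ deletions for all large $n$.
\item[(b)] If $\cH$ has infinite Littlestone dimension, then every scheme that supports $m$ deletions has $k>m$, whatever the values of $n$ and $b$.
\end{enumerate}
\end{corollary}

By Section~\ref{sec:reserve}, part (b) is tight up to a constant factor for each VC class when $n/m$ is large enough. It applies, for example, to thresholds and to halfspaces.

\subsection{Unlearning for convex loss functions}

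For convex losses, a direct argument gives a stronger bound than the general reduction.

\begin{theorem}\label{thm:convex}
Let $\cZ=\cW=\cH$ be the unit ball of $\mathbb R^d$, and let $f(w,z)=(1-\langle w,z\rangle)/2$. If a deterministic or public-coin $(k,b)$-scheme with excess risk $0.01$ is $(1,1/4)$-unlearning for $m\ge k$ deletions, then
\[
(k+1)(k\log n+b+1)=\Omega(d).
\]
\end{theorem}

Without deletions, $O(1)$ stored examples solve this problem in every dimension. With deletions, the capacity stays below $k$ until the storage is polynomial in $d$. In an infinite-dimensional Hilbert space, which is the setting of kernel methods, it stays below $k$ for every $b$.

\section{Unlearning algorithms}\label{sec:alg}

Let $\cM$ be the private learner in Theorem~\ref{thm:upper}. For a distribution $P$, let $\cM_P$ be the output distribution of $\cM$ on $N$ independent draws from $P$. If $V$ is the remaining data, we aim to output approximately $\cM_{P_V}$. There are two difficulties. The request may delete every stored example, and the approximation must hold in the sense of $\approx_{\eps,\delta}$ for very small $\delta$.

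Put $R=\lceil3N/\gamma^2\rceil$ and $L=NR$. On input $c\in\cZ^L$, let $\cM'$ split $c$ into $N$ groups of size $R$, pick a uniform entry from each group, and run $\cM$.

\begin{lemma}\label{lem:tv}
For every finitely supported $P$, we have $\E_{c\sim P^L}\cM'(c)=\cM_P$ and $\E_{c\sim P^L}\TV(\cM'(c),\cM_P)\le2\gamma$.
\end{lemma}

Only finitely many tuples $c$ are involved at any time, so the distributions $\cM'(c)$ have densities $\pi_c$ with respect to a common reference measure. We give $\cW\times(0,\infty)$ the product of that measure and Lebesgue measure. For $a=(w,t)$, define the Boolean function
\[
G_a(c)=\mathbf 1\{\pi_c(w)>t\}.
\]
For any Boolean function $G$ on $L$-tuples, write $G(P)=\E_{c\sim P^L}G(c)$. Then $\int_0^\infty G_{(w,t)}(P)\,dt$ is the density of $\cM_P$ at $w$. It therefore suffices to estimate $G_a(P_V)$ for most $a$.

For a list $X$, let $\Phi_G(X)$ be the set of functions of one variable obtained by fixing all but one argument of $G$ to entries of $X$. For a signed measure $\omega$, write $\omega\phi=\int\phi\,d\omega$ and $\|\omega\|_{G,X}=\max_{\phi\in\Phi_G(X)}|\omega\phi|$.

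Given a stored list $T$ and a request $U$ from a dataset of size $n$, we estimate $G(P_V)$ as follows. We subtract the request from the stored list, and then fit a probability distribution to the resulting signed measure:
\begin{equation}\label{eq:est}
\widetilde P=\frac{nP_T-|U|P_U}{n-|U|},\qquad
\widehat\omega\in\operatorname*{argmin}_{\omega\text{ a distribution on }T}\|\omega-\widetilde P\|_{G,T},\qquad
\widehat G=G(\widehat\omega).
\end{equation}
Ties are broken by a fixed rule. This computation evaluates $G$ only on entries of $T$ and $U$. For $U=\emptyset$ we take $\widetilde P=P_T$, and the size of the dataset is not needed.

\begin{lemma}\label{lem:core}
For $\tau,\zeta\in(0,1/2)$ there is $k=(L^3/\tau^2)\operatorname{polylog}(L/(\tau\zeta))$ such that every dataset $S$, of any size, has a list $T$ of at most $k$ of its entries with the following property. For all $a$ outside a set of measure at most $\zeta$, and all requests $U$ with $|U|\le|S|/2$,
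\[
|\widehat G_a-G_a(P_{S\setminus U})|\le\tau .
\]
\end{lemma}

\paragraph{Learning algorithm.} Set $\zeta=\min\{\eps,\delta,\gamma\}/12$, $\lambda=8\ln(8/\zeta)$ and $\tau=\eps/(8\lambda)$. The learner stores the first list that satisfies Lemma~\ref{lem:core}.

\paragraph{Unlearning algorithm.} Algorithm~\ref{alg:main} passes the estimates through the ramp
\[
\chi(p)=\mathbf 1\{p\ge1/4\}\cdot\min\{1,e^{\lambda(p-1/2)}\},
\]
which turns their additive errors into multiplicative ones.

\begin{algorithm}[h]
\caption{Unlearning algorithm $\bA$}\label{alg:main}
\begin{algorithmic}[1]
\Require Request $U$, stored list $T$.
\State For each $a=(w,t)$, define $\widehat G_a$ by \eqref{eq:est}.
\State Let $\nu$ be the measure on $\cW$ with density $w\mapsto\int_0^\infty\chi(\widehat G_{(w,t)})\,dt$.
\State \textbf{Return} a draw from $\nu/\nu(\cW)$.
\end{algorithmic}
\end{algorithm}

A change of reference measure only rescales the $t$-axis above each $w$. It changes neither $\nu$ nor the measure of the exceptional set in Lemma~\ref{lem:core}, so both algorithms are well defined. They are analyzed in Appendix~\ref{app:upper}.

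\paragraph{Memory.} The state is a list of examples whose length does not depend on $n$, $m$, $\cZ$ or $\cW$, even logarithmically. The unlearner does not use the positions of the deleted examples.

\paragraph{Computation.} Both algorithms use the output densities of $\cM$ and search over exponentially many tuples. We make no claim of efficiency.

\section{Conclusion}

For deterministic learners that store examples and bits, the problems that can be unlearned with polynomial storage are exactly those that can be learned privately from polynomially many samples. Storage can raise the deletion capacity from about $n/\Np$ to $\Omega(n)$, but it does not make new problems tractable unless it grows with the number of deletions. The exponents $1/4$ and $6$ are probably not optimal. It also remains open whether the equivalence holds for efficient algorithms, and for a sequence of requests with the state updated after each one.

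\appendix

\section{Additional notation}

We write $|\nu|$ for the total mass of a measure $\nu$. Maxima, minima and positive parts of finitely many measures are taken pointwise on densities. An empty maximum is zero. If $q\approx_{\eps,\delta}q'$, then $|(q-e^\eps q')_+|\le\delta$.

\begin{lemma}\label{lem:norm}
Let $\nu,\nu'$ be finite measures of mass at least $A>0$. Suppose that $\nu(E)\le e^\xi\nu'(E)+A\zeta$ and $\nu'(E)\le e^\xi\nu(E)+A\zeta$ for all $E$, where $\xi,\zeta\ge0$. Then $\nu/|\nu|\approx_{2\xi+\zeta,\,\zeta}\nu'/|\nu'|$.
\end{lemma}
\begin{proof}
We have $|\nu'|\le(e^\xi+\zeta)|\nu|\le e^{\xi+\zeta}|\nu|$. Hence $\nu(E)/|\nu|\le e^{2\xi+\zeta}\nu'(E)/|\nu'|+\zeta$. The other inequality is symmetric.
\end{proof}

\section{Missing proofs from Section~\ref{sec:results}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first prove a selection lemma and a combinatorial lemma, and then apply them to the scheme.

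\subsubsection*{Private selection}

Consider a fixed collection of at most $M$ objects, called \emph{certificates}. Each certificate $C$ has a support $\supp C\subseteq[N]$. For each input $Z\in\cZ^N$ it specifies a distribution $q_C^Z$ on $\cW$, which depends only on the entries of $Z$ indexed by $\supp C$. Define
\[
\mu_j^Z=\min_{Q\subseteq[N],\,|Q|\le j}\ \ \max_{C:\ \supp C\cap Q=\emptyset}q_C^Z .
\]
Informally, this is the mass that can still be produced after any $j$ people withdraw. Set
\begin{equation}\label{eq:t}
\xi=\frac{\eps_0}5,\quad \zeta=\min\{\delta_0,\xi\},\quad
\Lambda=\frac1\gamma\ln\frac{50M}{\xi\gamma^2},\quad
t=\Big\lceil\frac1\xi\Big(\Lambda+\ln\frac{25M}{\gamma\zeta}\Big)\Big\rceil .
\end{equation}

\begin{lemma}\label{lem:select}
Suppose that $N\ge t$, and that for every $Z$ there is a number $x_Z$ with $\mu_t^Z(\{w:F_Z(w)\le x_Z\})\ge\gamma/25$. Then sampling from the normalization of
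\[
\nu^Z=e^{-\Lambda F_Z}\sum_{j=0}^te^{\xi j}\mu_j^Z
\]
is $(\eps_0,\delta_0)$-private, and the output $w$ satisfies $\E F_Z(w)\le x_Z+2\gamma$.
\end{lemma}
\begin{proof}
Let $Z$ and $Z'$ differ at index $u$. Certificates that avoid $u$ specify the same distributions on both inputs. Adding $u$ to $Q$ therefore shows that $\mu_{j+1}^Z\le\mu_j^{Z'}$. Also, $\Lambda|F_Z-F_{Z'}|\le\Lambda/N\le\xi$. Thus
\[
\nu^Z\le\mu_0^Z+e^{2\xi}\nu^{Z'},
\]
and the same holds with the inputs exchanged. On every input, $|\mu_0^Z|\le M$ and $|\nu^Z|\ge e^{\xi t-\Lambda}\gamma/25\ge M/\zeta$. Lemma~\ref{lem:norm} gives $(4\xi+\zeta,\zeta)$-privacy.

The $\nu^Z$-mass of $\{F_Z>x_Z+\gamma\}$ is at most $e^{-\Lambda(x_Z+\gamma)}Me^{\xi t}\cdot2/\xi$. The total mass is at least $e^{-\Lambda x_Z}e^{\xi t}\gamma/25$. The ratio is at most $\gamma$, which proves the bound on the loss.
\end{proof}

\subsubsection*{A spread family of deletions}

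Consider words $x\in([N]\cup\{\bot\})^r$. We call their coordinates \emph{slots}, and write $\bl(x)=\{i:x_i=\bot\}$ for the set of blank slots. Let $x^J$ be $x$ with the slots in $J$ made blank, and write $y\preceq x$ if $y=x^J$ for some $J$. Let $\Omega$ be the set of words with at most $p$ blanks.

\begin{lemma}\label{lem:spread}
Let $\cG\subseteq\Omega$ contain at least an $a_0$ fraction of $[N]^r$, and suppose that $y\in\cG$ whenever $y\in\Omega$ and $y\preceq x\in\cG$. Let each $x\in\cG$ have a set $\kappa(x)$ of at most $k$ slots, and a label $v(x)$ from a set of size at most $2^K$. Put $\beta=k\log_2(16r)+4$, and assume that
\[
r\ge p\ge2k,\qquad p\ge2\big(\beta K+\log_2(1/a_0)+4\big).
\]
Then there is a distribution on pairs $y\preceq x$ in $\cG$ such that $v(y)$ is constant, $\kappa(x)\subseteq\bl(y)$, and
\[
\Pr\big[x_i=u\text{ for some }i\in\bl(y)\big]\le43r/N\qquad\text{for every }u\in[N].
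\]
\end{lemma}
\begin{proof}
For $x\in\cG$, let $V(x)=\{v(y):y\in\Omega,\ y\preceq x\}$ and $g(x)=|V(x)|\in[1,2^K]$. Blanking slots can only shrink $V(x)$. Put $\theta=p/(16r)$, and give $x\in\cG$ the weight
\[
W(x)=N^{-(r-|\bl(x)|)}\,\theta^{|\bl(x)|}\,g(x)^{-\beta}.
\]
Draw $x$ with probability proportional to $W(x)$, and then draw $v$ uniformly from $V(x)$.

\emph{Step 1: $x$ usually has few blanks.} The words without blanks have total weight at least $a_02^{-\beta K}$. For $j>p/2$, the words with $j$ blanks have total weight at most
\[
\binom rj\theta^j\le\Big(\frac{ep}{16j}\Big)^j\le2^{-j}.
\]
Therefore $\Pr[|\bl(x)|>p/2]\le2^{1-p/2+\beta K}/a_0\le1/8$.

\emph{Step 2: blanking $\kappa(x)$ usually preserves half of the labels.} If $|\bl(x)|\le p/2$, then $x^\circ:=x^{\kappa(x)}$ lies in $\cG$. Call such an $x$ \emph{fragile} if $g(x^\circ)<g(x)/2$. If $x$ is fragile and $x^\circ$ has $j$ more blanks than $x$, then $1\le j\le k$ and
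\[
W(x)\le2^{-\beta}(N\theta)^{-j}W(x^\circ).
\]
For a given $j$, each word arises as $x^\circ$ from at most $(pN)^j$ words $x$. Hence
\[
\Pr[x\text{ is fragile}]\le2^{-\beta}\sum_{j=1}^k(p/\theta)^j\le2^{1-\beta}(16r)^k=1/8 .
\]
Let $\mathcal E$ be the event that $|\bl(x)|\le p/2$ and $v\in V(x^\circ)$. Steps 1 and 2 give $\Pr[\mathcal E]\ge3/8$. Fix a label $v^*$ with $\Pr[\mathcal E\mid v=v^*]\ge3/8$.

\emph{Step 3: no letter is often dispensable.} Given $v=v^*$, the probability of $x$ is proportional to $W^*(x)=\mathbf 1\{v^*\in V(x)\}\,W(x)/g(x)$. Call a nonblank slot $i$ of $x$ \emph{dispensable} if $x^{\{i\}}\in\Omega$ and $v^*\in V(x^{\{i\}})$. For such a slot, $g(x^{\{i\}})\le g(x)$ implies
\[
W^*(x)\le W^*(x^{\{i\}})/(N\theta).
\]
Fix $u\in[N]$. Each word arises as $x^{\{i\}}$ from at most $p$ pairs $(x,i)$ with $x_i=u$. So, given $v=v^*$, the letter $u$ occupies a dispensable slot with probability at most $p/(N\theta)=16r/N$. After conditioning also on $\mathcal E$, this probability is at most $43r/N$.

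Finally, draw $x$ conditionally on $v=v^*$ and $\mathcal E$. Choose $y\in\Omega$ with $y\preceq x^\circ$ and $v(y)=v^*$. Then $\kappa(x)\subseteq\bl(y)$. Every $i\in\bl(y)$ with $x_i\ne\bot$ is dispensable in $x$, because $y\preceq x^{\{i\}}$. Step 3 now gives the required bound.
\end{proof}

\subsubsection*{The reduction}

Write $\delta=\gamma/40$. The private learner first draws the seed of the scheme, if there is one, and a map $\sigma\colon[n]\to[r]$ from positions to slots. Both are independent of its input $Z=(z_1,\dots,z_N)$. We specify $r$, $p$ and the law of $\sigma$ separately for (a) and (b).

Call $\sigma$ \emph{admissible} if every set of at most $p$ slots has at most $m$ preimages. If $\sigma$ is not admissible, the learner outputs a fixed model. Otherwise it runs the mechanism of Lemma~\ref{lem:select} with the certificates defined next. For now, fix the seed and an admissible $\sigma$.

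\paragraph{Certificates.} Let $z_\bot$ be a fixed element of $\cZ$. A word $x$ defines the dataset
\[
S_x=(z_{x_{\sigma(1)}},\dots,z_{x_{\sigma(n)}}).
\]
For $|J|\le p$, let $U_{x,J}$ be the request that deletes the positions $\sigma^{-1}(J)$ from $S_x$. For $x,y\in\Omega$, put
\[
q_{x,J}=\bA(U_{x,J},T(S_x)),\qquad h_y=\bA\big(\emptyset,T(S_y\setminus U_{y,\bl(y)})\big).
\]
If $y\preceq x$, then $S_x$ and $S_y$ agree outside $\sigma^{-1}(\bl(y))$. The unlearning guarantee thus gives
\begin{equation}\label{eq:close}
q_{x,\bl(y)}\approx_{1,\delta}h_y .
\end{equation}
Each $h_y$ is determined by a state built from entries of $Z$. So $h_y$ takes at most $(N+1)^k2^b$ values.

A certificate consists of a set $J$ of at most $p$ slots, a letter from $[N]\cup\{\bot\}$ for each slot in $J$, a list of at most $k$ further letters, and $b$ bits. These data describe a request and a state, and $q_C^Z$ is the output of $\bA$ on them. The support of $C$ is the set of letters from $[N]$ that it mentions. The collection of certificates does not depend on $Z$, and its size is at most
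\begin{equation}\label{eq:count}
(r(N+2))^p(N+2)^k2^b .
\end{equation}

Every $q_{x,J}$ equals some $q_C^Z$. Choose positions of $S_x$ that hold the examples stored in $T(S_x)$, and let $\kappa(x)$ be the set of their slots. If $\kappa(x)\subseteq J$, then the certificate for $q_{x,J}$ can be chosen with support $\{x_i:i\in J\}\setminus\{\bot\}$.

\paragraph{Accurate words.} Fix an arbitrary input $Z$, and define
\[
\rho=\E_{x\text{ uniform in }[N]^r}\ \max_{|J|\le p}F_Z(q_{x,J}),\qquad
B=\{w:F_Z(w)\le\rho+2\gamma\}.
\]
Call $x\in[N]^r$ \emph{good} if this maximum is at most $\rho+\gamma$. By Markov's inequality, at least a $\gamma/2$ fraction of $[N]^r$ is good. Let $\cG$ consist of all $y\in\Omega$ with $y\preceq x$ for some good $x$. For such a pair, Markov's inequality gives $q_{x,\bl(y)}(B)\ge\gamma/(\rho+2\gamma)\ge\gamma/2$. By \eqref{eq:close},
\begin{equation}\label{eq:good}
h_y(B)\ge(\gamma/2-\delta)/e\ge\gamma/6\qquad\text{for all }y\in\cG .
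\end{equation}

\paragraph{A spread family suffices.} We will show that for every $Z$ there is a distribution on pairs $y\preceq x$ in $\cG$ such that
\begin{equation}\label{eq:spread}
h_y=h\text{ is constant},\qquad\kappa(x)\subseteq\bl(y),\qquad
\max_{u\in[N]}\Pr[\exists i\in\bl(y):x_i=u]\le\frac1{2t}.
\end{equation}
Assume this for the moment. Let $C$ be the certificate for $q_{x,\bl(y)}$ chosen above, and let $d_C=(h-e\,q_C^Z)_+$. By \eqref{eq:close}, $|d_C|\le\delta$. For any $Q$ with $|Q|\le t$, the support of $C$ avoids $Q$ with probability at least $1/2$. Hence
\[
\max_{C':\ \supp C'\cap Q=\emptyset}q_{C'}^Z\ \ge\ \E\big[q_C^Z\mid\supp C\cap Q=\emptyset\big]\ \ge\ \frac{h-2\,\E d_C}{e}.
\]
The right side does not depend on $Q$. By \eqref{eq:good}, $\mu_t^Z(B)\ge(\gamma/6-2\delta)/e\ge\gamma/25$.

So, provided that $N\ge t$, Lemma~\ref{lem:select} applies with $x_Z=\rho+2\gamma$. The learner is private for each seed and each $\sigma$, and hence also for random ones. For admissible $\sigma$, its expected empirical loss is at most $\rho+4\gamma$. It remains to prove \eqref{eq:spread} and to bound $\rho$.

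\paragraph{Part (a).} Take
\[
p=6s^2\ell^2,\qquad r=\Big\lceil\frac{6p\ell n}{m\gamma^2}\Big\rceil,\qquad M=2^{3p\ell},\qquad N=86\,r\,t,
\]
with $t$ given by \eqref{eq:t}. Then $t=O(p\ell/(\gamma\eps_0))$, so $N$ has the claimed size. For a large enough $c_0$, we have $\max\{16r,N+2,32/\gamma\}\le2^\ell$. In particular, \eqref{eq:count} is at most $M$.

Apply Lemma~\ref{lem:spread} with $v(y)=h_y$, $K=s\ell$ and $a_0=\gamma/2$. Its hypotheses hold because $\beta\le2s\ell$ and $\log_2(1/a_0)+4\le\ell$. Since $43r/N=1/(2t)$, it gives \eqref{eq:spread}.

Let $\sigma$ be uniformly random. The number of preimages of a slot has mean $n/r\le m/(6p)$. By the Chernoff bound, it exceeds $m/p$ with probability at most $2^{-m/p}\le2^{-2\ell}$. So $\sigma$ is inadmissible with probability at most $r2^{-2\ell}\le\gamma$.

For $x\in[N]^r$, let $P_x$ be the empirical distribution of $z_{x_1},\dots,z_{x_r}$. For admissible $\sigma$,
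\[
\max_{|J|\le p}F_Z(q_{x,J})\le\max_{|U|\le m}F_{P_x}\big(\bA(U,T(S_x))\big)+\max_C\big[F_Z(q_C^Z)-F_{P_x}(q_C^Z)\big].
\]
The first term on the right is nonnegative for all $\sigma$. For fixed $x$ and uniform $\sigma$, the dataset $S_x$ has law $P_x^n$. The expectation of this term is therefore at most $\E_xF^*_{P_x}+\alpha\le F_Z^*+\alpha$.

For the second term, fix $\sigma$ and the seed. The distributions $q_C^Z$ are then fixed, and the $z_{x_i}$ are independent draws from $P_Z$. By Hoeffding's maximal inequality, the expectation is at most $\sqrt{\ln M/(2r)}\le\gamma$. Adding the errors, the output satisfies
\begin{equation}\label{eq:emp}
\E F_Z(w)\le F_Z^*+\alpha+6\gamma\qquad\text{for every }Z.
\end{equation}

\paragraph{Part (b).} Take $r=n$ and $p=k$, and let $\sigma$ be the identity, which is admissible because $m\ge k$. Let $M$ be the quantity \eqref{eq:count}. For uniform $x$, the dataset $S_x$ has law $P_Z^n$. So $\E\rho\le F_Z^*+\alpha$, and \eqref{eq:emp} will follow from \eqref{eq:spread}.

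The set $\kappa(x)$ takes at most $(n+1)^k$ values. For some $J$, the good words with $\kappa(x)=J$ therefore have density at least $\gamma/(2(n+1)^k)$ in $[N]^n$. Fix the letters outside $J$ so that this lower bound still holds among the remaining choices. Draw $x$ uniformly from the resulting set of words, and put $y=x^J$.

Then $y$ is constant, and each letter appears in the slots $J$ of $x$ with probability at most $2k(n+1)^k/(\gamma N)$. So \eqref{eq:spread} and $N\ge t$ both hold once $N\ge4(k+1)(n+1)^kt/\gamma$. With the other parameters fixed, $t=O(\log N+\log(1/\delta_0))$. Hence some $N\le c_1\log(1/\delta_0)$ suffices.

\paragraph{Generalization.} Let $Z\sim\cD^N$. Replacing $z_i$ by an independent copy and using privacy gives $\E F_\cD(w)\le e^{\eps_0}\E f(w,z_i)+\delta_0$. Averaging over $i$, we get $\E F_\cD(w)\le\E F_Z(w)+3\gamma$. By \eqref{eq:emp}, the excess risk is at most $\alpha+9\gamma$. \qed

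\subsection{Proof of Corollary~\ref{cor:binary}}

(a) For any constant excess risk, a class of Littlestone dimension $d$ has a $(1,\delta_0)$-private learner with $\operatorname{poly}(d,\log(1/\delta_0))$ samples. This follows from the realizable learner of \citet{GGKM} and the conversion to the agnostic case of \citet{ABMS}. Apply Theorem~\ref{thm:upper} with excess risk $0.004$, $\gamma=10^{-4}$ and $m\le n/1000$.

(b) \citet[Corollary 2]{ALMM} prove the following, for an absolute constant $c>0$. If $\cH$ has infinite Littlestone dimension, then no $(0.1,c/(N^2\log N))$-private algorithm with $N$ samples achieves error at most $1/16$ with probability at least $15/16$ on every realizable distribution.

Suppose that $k\le m$. Theorem~\ref{thm:lower}(b), with $\gamma=\eps_0=10^{-3}$, gives a private learner with excess risk $0.019$ and $O(\log(1/\delta_0))$ samples. On a realizable distribution, its error is at most $1/25$ with probability at least $1/2$. Run it on six disjoint samples, and choose among the results with the exponential mechanism on a large constant number of fresh examples. This algorithm is $(0.1,\delta_0)$-private, uses $O(\log(1/\delta_0))$ samples, and has error at most $1/16$ with probability at least $15/16$. For small enough $\delta_0$, this is a contradiction. \qed

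\subsection{Proof of Theorem~\ref{thm:convex}}

We may assume that $d$ is large. Round all outputs to a finite $0.01$-net of the ball. This preserves unlearning, and the excess risk is now at most $0.015$.

Let $\theta,\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors. Put $g_i=\theta+\xi_i$ and $z_i=g_i/\|g_i\|$, and let $S=(z_1,\dots,z_n)$. If the scheme has a seed, fix one for which the excess risk, averaged over $\theta$, is at most $0.015$. Let $U$ delete exactly the stored examples, and define
\[
q_1=\bA(U,T(S)),\qquad q_2=\bA(\emptyset,T(S\setminus U)),\qquad B_\theta=\{w:\langle w,\theta\rangle\ge\sqrt d/4\}.
\]

\paragraph{The two outputs overlap on $B_\theta$.} The mean $\mu_\theta=\E[z_1\mid\theta]$ satisfies
\[
\E\big\|\mu_\theta-\theta/\sqrt{2d}\big\|\le\E\big|1-\|g_1\|/\sqrt{2d}\big|\le\sqrt{2/d}.
\]
The excess risk of $w$ is $(\|\mu_\theta\|-\langle w,\mu_\theta\rangle)/2$. So for $w\sim q_1$ and large $d$, the nonnegative variable $\|\theta\|-\langle w,\theta\rangle$ has mean at most $0.05\sqrt d$. Markov's inequality and the concentration of $\|\theta\|$ give $\E q_1(B_\theta)\ge3/4$. Since $q_1\approx_{1,1/4}q_2$,
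\begin{equation}\label{eq:overlap}
\E\sum_{w\in B_\theta}\sqrt{q_1(w)q_2(w)}\ \ge\ \E\sum_{w\in B_\theta}\min\{q_1(w),q_2(w)\}\ \ge\ \frac{3/4-1/4}{e}.
\end{equation}

\paragraph{Fixed disjoint subsamples rarely overlap on $B_\theta$.} The pair $(q_1,q_2)$ is specified by two disjoint lists of at most $k$ positions of $S$ and two bit strings. There are at most $(n+1)^{2k}4^b$ specifications. Fix one, and let $(A_1,A_2)$ be the random pair of distributions that it defines. Given $\theta$, the two are independent.

Fix $w$, and let $a_j(\theta)=\E[\sqrt{A_j(w)}\mid\theta]$. By adding unused samples, we may view $A_j$ as a function of exactly $k+1$ vectors $g_i$. Their average $\bar g$ is sufficient for $\theta$. So $a_j=\E[\phi_j(\bar g)\mid\theta]$, where $\phi_j=\E[\sqrt{A_j(w)}\mid\bar g]$ satisfies $\|\phi_j\|_2^2\le\E A_j(w)$.

Gaussian hypercontractivity \citep{Nel} states that conditional expectation between Gaussian vectors with coordinatewise correlation $\varrho$ is a contraction from $L^2$ to $L^{1+1/\varrho^2}$. Here $\varrho^2=(k+1)/(k+2)$, so
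\[
\|a_j\|_{2+1/(k+1)}\le\sqrt{\E A_j(w)}.
\]
Also, $\Pr[w\in B_\theta]\le e^{-d/32}$. H\"older's inequality gives
\[
\E\big[\mathbf 1\{w\in B_\theta\}\,a_1(\theta)a_2(\theta)\big]\le e^{-d/(32(2k+3))}\sqrt{\E A_1(w)\,\E A_2(w)} .
\]
Sum over $w$ using Cauchy--Schwarz, and then sum over all specifications. By \eqref{eq:overlap},
\[
\frac1{2e}\le(n+1)^{2k}4^b\,e^{-d/(32(2k+3))},
\]
which proves the theorem. \qed

\section{Missing details from Section~\ref{sec:alg}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:tv}}

The identity for the mean is immediate. Put $\delta_0=\gamma^4/(4N^2)$. Let $X_i$ be the output density of $\cM$ when its first $i$ inputs are drawn from the first $i$ groups of $c$ and its other inputs are drawn from $P$. Thus $X_0$ is the density of $\cM_P$, and $X_N$ is the density of $\cM'(c)$.

Condition on the first $i-1$ groups and write $X=X_{i-1}$. Let $Y(z)$ be the output density when the $i$th input is fixed to $z$. Then $X=\E_{z\sim P}Y(z)$ and $X_i=\frac1R\sum_jY(c_{ij})$, where $c_{i1},\dots,c_{iR}$ form the $i$th group. Privacy gives $\int(Y(z)-eX)_+\le\delta_0$.

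At a point where $X>0$, define
\[
u=\frac1{RX}\sum_j\min\{Y(c_{ij}),eX\},\qquad \eta=1-\E u\in[0,1].
\]
Then $X_i\ge uX$, $\operatorname{Var}u\le e/R$ and $\int\eta X\le\delta_0$. For all $u\ge0$ we have $\sqrt u\ge1+(u-1)/2-(u-1)^2/2$. Hence $\E\sqrt u\ge1-\eta-e/(2R)$. By Cauchy--Schwarz, $\int\eta\sqrt{X_0X}\le\sqrt{\delta_0}$. Therefore
\[
\E\int\sqrt{X_0X_i}\ \ge\ \int\sqrt{X_0X_{i-1}}-\sqrt{\delta_0}-\frac e{2R}.
\]
Summing over $i$ gives $\E\int\sqrt{X_0X_N}\ge1-\gamma^2$. The lemma follows from $\TV(X_0,X_N)^2\le2(1-\int\sqrt{X_0X_N})$ and Jensen's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:core}}

Changing one argument of $G$ at a time shows that, for distributions $P,P'$ supported on a list $X$,
\begin{equation}\label{eq:hybrid}
|G(P)-G(P')|\le L\,\|P-P'\|_{G,X}.
\end{equation}

\paragraph{Choosing the list.} We shrink $S$ in stages, which avoids any dependence on $|S|$. Let $J\ge0$ be the least integer with $k2^J\ge|S|$, and put $X_0=S$. For $i=1,\dots,J$, let $X_i$ consist of $s_i=k2^{J-i}$ independent draws from $P_{X_{i-1}}$. Then $|X_{i-1}|\le2s_i$. We will take $T=X_J$.

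For a Boolean function $G$, let $\Psi_i$ be the convex hull of the functions $\pm1$ and $\pm\phi$ for $\phi\in\Phi_G(X_{i-1})$. Say that stage $i$ \emph{succeeds} for $G$ if
\begin{equation}\label{eq:stage}
\sup_{\psi\in\Psi_i}|P_{X_{i-1}}\psi_+-P_{X_i}\psi_+|\le e_i:=c_2\sqrt{\frac{L\ln(2s_i)+\ln(1/\zeta)}{s_i}} .
\end{equation}
Condition on $X_{i-1}$. We have $|\Phi_G(X_{i-1})|\le L(2s_i)^{L-1}$. By symmetrization, the contraction lemma and Massart's finite class bound, the supremum has mean $O(\sqrt{L\ln(2s_i)/s_i})$. By McDiarmid's inequality, for a large absolute constant $c_2$, the stage fails for $G$ with probability at most $\zeta(2s_i)^{-L-1}$.

If $G$ vanishes on $X_{i-1}^L$, then every $\psi\in\Psi_i$ is constant on $X_{i-1}$, and the stage cannot fail. Each $\pi_c$ integrates to one, so the set of $a$ for which $G_a$ does not vanish on $X_{i-1}^L$ has measure at most $(2s_i)^L$. The expected measure of the set of $a$ for which some stage fails is thus at most $\sum_i\zeta/(2s_i)\le\zeta$. Fix lists $X_1,\dots,X_J$ for which this measure is at most $\zeta$.

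The sizes $s_i$ form a geometric sequence, so
\[
E:=\sum_ie_i=O\Big(\sqrt{(L\ln(2k)+\ln(1/\zeta))/k}\Big).
\]
We choose $k$ of the stated size so that $E\le\tau/(28L)$.

\paragraph{Modeling the remaining data on $T$.} Fix a $G$ for which every stage succeeds, and fix any $U$ with $|U|\le|S|/2$. Let $V=S\setminus U$ and $\omega_0=(|V|/|S|)P_V$. Then $0\le\omega_0\le P_{X_0}$ and $|\omega_0|\ge1/2$. Given $0\le\omega_{i-1}\le P_{X_{i-1}}$, the minimax theorem and \eqref{eq:stage} yield
\[
\min_{0\le\omega\le P_{X_i}}\ \max_{\psi\in\Psi_i}(\omega_{i-1}\psi-\omega\psi)
=\max_{\psi\in\Psi_i}(\omega_{i-1}\psi-P_{X_i}\psi_+)\le e_i ,
\]
since $\omega_{i-1}\psi\le P_{X_{i-1}}\psi_+$. Let $\omega_i$ be a minimizer.

The set $\Psi_i$ is symmetric and contains $1$. So the masses of $\omega_i$ and $\omega_{i-1}$ differ by at most $e_i$, and $\|\omega_i-\omega_{i-1}\|_{G,X_{i-1}}\le e_i$. All the masses are at least $1/2-E\ge1/4$. The normalized measures $\bar\omega_i$ therefore satisfy $\|\bar\omega_i-\bar\omega_{i-1}\|_{G,X_{i-1}}\le8e_i$. We sum over $i$, using \eqref{eq:hybrid} and $\Phi_G(T)\subseteq\Phi_G(X_{i-1})$, and obtain
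\begin{equation}\label{eq:model}
|G(\bar\omega_J)-G(P_V)|\le8LE,\qquad\|\bar\omega_J-P_V\|_{G,T}\le8E .
\end{equation}

\paragraph{The estimate is close to the model.} Every $\phi\in\Phi_G(T)$ is nonnegative, so \eqref{eq:stage} gives $\|P_T-P_S\|_{G,T}\le E$. Since $\widetilde P-P_V=(|S|/|V|)(P_T-P_S)$, we have $\|\widetilde P-P_V\|_{G,T}\le2E$.

Thus $\bar\omega_J$ is a distribution on $T$ within $10E$ of $\widetilde P$. The minimizer $\widehat\omega$ in \eqref{eq:est} is then within $20E$ of $\bar\omega_J$. By \eqref{eq:hybrid} and \eqref{eq:model}, $|\widehat G-G(P_V)|\le28LE\le\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The bound on $k$ follows from Lemma~\ref{lem:core}, since $L=O(N^2/\gamma^2)$. Fix $S\in\cZ^n$ and $|U|\le m$, and let $V=S\setminus U$. We use one reference measure for all tuples from $S$.

Let $p_a=G_a(P_V)$. Let $\widehat p_a$ and $\nu$ be the estimates and the measure computed on input $(U,T(S))$. Let $\widehat p_a'$ and $\nu'$ be those computed on input $(\emptyset,T(V))$. By Lemma~\ref{lem:core}, applied to $S$ and to $V$, each estimate is within $\tau\le1/16$ of $p_a$ outside a set of measure at most $\zeta$.

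\paragraph{Both measures are close to $\cM_{P_V}$.} We have $\int p_a\,da=1$. For independent $c,c'\sim P_V^L$, Lemma~\ref{lem:tv} gives
\[
\int p_a(1-p_a)\,da=\frac12\,\E\int|G_a(c)-G_a(c')|\,da=\E\TV(\cM'(c),\cM'(c'))\le4\gamma .
\]
If $|\widehat p-p|\le1/16$, then $|\chi(\widehat p)-p|\le7p(1-p)$. Indeed, $\chi(\widehat p)=0$ when $p<3/16$, and $\chi(\widehat p)=1$ when $p\ge9/16$. In between, $p(1-p)>1/7$. It follows that
\begin{equation}\label{eq:l1}
\|\nu-\cM_{P_V}\|_1\le28\gamma+\zeta\le29\gamma,
\end{equation}
and the same holds for $\nu'$. In particular, both measures have mass at least $1/2$.

\paragraph{Unlearning guarantee.} Consider $a$ outside the two exceptional sets. Then $\chi(\widehat p_a)\le e^{2\lambda\tau}\chi(\widehat p_a')$, unless $\widehat p_a'<1/4\le\widehat p_a$. In that case $\widehat p_a\le3/8$, so $\chi(\widehat p_a)\le e^{-\lambda/8}=\zeta/8$. That case also requires $p_a\ge1/8$, which holds on a set of measure at most $8$. Since $2\lambda\tau=\eps/4$, every event $B$ satisfies
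\[
\nu(B)\le e^{\eps/4}\nu'(B)+3\zeta,
\]
and the same holds with $\nu$ and $\nu'$ exchanged. By Lemma~\ref{lem:norm}, the two outputs are $(\eps/2+6\zeta,6\zeta)$-close, and hence $(\eps,\delta)$-close.

\paragraph{Excess risk.} By \eqref{eq:l1}, $\TV(\nu/|\nu|,\cM_{P_V})\le29\gamma$. The distribution $\cM_{P_V}$ is a mixture of the distributions $\cM(S_I)$ for $I\in[n]^N$. Put
\[
\Delta(S)=\max_{I\in[n]^N}\big[F_\cD(\cM(S_I))-F_S(\cM(S_I))\big].
\]
We have $|F_S-F_V|\le m/n$ pointwise. The guarantee of $\cM$ for the distribution $P_V$ gives $F_V(\cM_{P_V})\le F_V^*+\alpha$. Hence, simultaneously for all requests $U$,
\[
F_\cD\big(\bA(U,T(S))\big)\le F_S^*+\alpha+2m/n+\Delta(S)+29\gamma .
\]
For each fixed $I$, the examples outside $I$ are independent of $S_I$. Hoeffding's lemma and the maximal inequality over the $n^N$ choices of $I$ give
\[
\E\Delta(S)\le N/n+\sqrt{N\ln n/(2n)}\le2\gamma .
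\]
Taking expectations completes the proof. \qed

\end{document}
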